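# One Product Inequality Suffices for Proper Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Proper semi-supervised learning (SSL) asks for a classifier from a prescribed class, given few labeled examples and many unlabeled ones. Urner, Ben-David and Shalev-Shwartz showed that $O(\log(1/\epsilon)/\epsilon)$ labels suffice for excess error $\epsilon$ whenever a second class of finite VC dimension fits the data perfectly. Their proof invokes both the realizable and the agnostic sample complexity theorems of VC theory. We give a self-contained proof in which one inequality about a random product replaces the two theorems. It needs no tail bound other than Markov's inequality and no estimate of a moment generating function. It applies to the original algorithm and lowers the constants $12$ and $576$ in the sample sizes to $6$ and $25$. We also give direct proofs of the accompanying lower bound and nearest neighbor bounds.

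## 1. Introduction

The most accurate classifier that can be learned from a sample is often too slow to deploy. A natural remedy is to let it label a large pool of unlabeled points, and then to train a fast classifier on those labels. Urner, Ben-David & Shalev-Shwartz (2011), henceforth UBS, proved that this procedure can save labeled examples.

Their main theorem (UBS, Theorem 2) concerns a *target class* $H$, from which the output must come, and an *approximation class* $H'$, which contains a classifier of zero error. It says that the number of labels needed to compete with the best member of $H$ is governed by the realizable problem for $H'$. The agnostic problem for $H$, whose cost grows like $1/\epsilon^2$, is paid for with unlabeled points.

The published proof is brief because it quotes two theorems of VC theory, one for each phase of the algorithm. In this work we simplify the whole argument, including the part inside those theorems. For a function $f$ and a sample $Z_1,\dots,Z_n$, we consider

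$$W(f)=\prod_{i=1}^n\bigl(1+\mathbb{E}f-f(Z_i)\bigr).$$

A four-step calculation bounds the expected supremum of $W$ over a class by the growth function of that class. Substituting the loss for $f$ handles the first phase. Substituting a multiple of the excess loss handles the second. Every result that we use is proved below.

### 1.1. Related work

The two-phase procedure appears in Bucila et al. (2006) and Liang et al. (2008). UBS analyze it with the textbook bounds for empirical risk minimization (Anthony & Bartlett, 1999, Chapter 4). Each of those bounds has its own passage to a ghost sample, by Chebyshev's inequality, and its own permutation estimate, which in the agnostic case uses Hoeffding's inequality. Each ends by solving an implicit inequality for the sample size.

Several methods treat the realizable and agnostic cases together. Relative deviation bounds (Anthony & Shawe-Taylor, 1993) use a binomial estimate and a sub-Gaussian bound. For finite set systems, Csikós & Mustafa (2020) present a recursion based on Chernoff's bound. Another line of work estimates exponential moments under random swaps or signs, with a correction for the variance (Catoni, 2004; Zhivotovskiy & Hanneke, 2016; Steinke & Zakynthinou, 2020; Hellström & Durisi, 2020; Grünwald et al., 2021). In our proof the corresponding step is the identity $\frac12(1+a)+\frac12(1-a)=1$.

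Closest to this paper is the elementary proof of relative deviation bounds by Portier (2026). He weights a hypothesis that makes no sample errors by $2$ to the power of its number of ghost errors, and computes the average of this weight over swaps exactly. Our Lemma 2(a) is essentially his argument. For hypotheses that do make sample errors he uses a second argument, based on a convexity lemma and a sub-Gaussian bound. We add two things. The product $W$ extends the exact computation to all hypotheses (Lemma 1), and pairing its factors gives the agnostic bound (Lemma 2(b)). We are not aware of an earlier appearance of these two steps.

The remaining ingredients are known. Ghost samples and the counting of restrictions are due to Vapnik & Chervonenkis (1971). For a single $f$, the product $W(f)$ is the gambler's wealth in mean estimation by betting (Waudby-Smith & Ramdas, 2020), which Jang et al. (2023) use for PAC-Bayes bounds. Lemma 3 is the lemma of Sauer (1972) and Shelah (1972), with the proof of Pajor (1985). Our lower bound combines the three-point example of UBS with Le Cam's two-point method (see Tsybakov, 2009). Our nearest neighbor analysis is a variant of the usual missing mass argument (Berend & Kontorovich, 2012; Shalev-Shwartz & Ben-David, 2014, Chapter 19), and we claim no simplification there.

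### 1.2. Outline of the paper

Section 2 recalls the algorithm and explains the idea of the proof. Section 3 begins with three short lemmas, from which Section 3.1 derives the main theorem before turning to the lower bound. Section 3.2 treats nearest neighbors.

## 2. The algorithmic paradigm and its analysis

The learner receives a labeled sample $S$ and an independent unlabeled sample $T$. It proceeds in two phases.

1. From $S$ it learns a classifier $g$, which may lie outside $H$.
2. It labels $T$ by $g$, and from the result it learns a classifier $\hat h\in H$.

Replacing the true labels by those of $g$ changes the error of any classifier by at most the error of $g$. It is therefore enough for each phase to reach accuracy $\epsilon/3$.

### 2.1. Analysis with an approximation class

The algorithm $A_{(H,H')}$ minimizes the number of sample errors over $H'$ in the first phase and over $H$ in the second, breaking ties arbitrarily. A phase can fail only if some hypothesis looks better on the sample than it really is. Any such hypothesis makes $W$ exponentially large.

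The product $W$ is easy to control because it is linear in each factor and the factors are independent. The mean $\mathbb{E}f$ can thus be replaced by a ghost observation in every factor at no cost. Once this is done, each factor averages to exactly one when the real and ghost observations are swapped at random.

### 2.2. Analysis with nearest neighbors

The algorithm $A_{NN}$ takes $g$ to be the nearest neighbor rule of $S$, and uses any agnostic learner for $H$ in the second phase. The rule $g$ can err only at a point that is close to the opposite label or far from all of $S$. The first kind of point is rare by assumption, and the second by a packing argument.

## 3. Formal statements and proofs

Let $P$ be a distribution over $X\times\{0,1\}$ with marginal $D$. For $h:X\to\{0,1\}$, write $\ell_h(x,y)=\mathbf 1[h(x)\ne y]$ and $\mathrm{Err}_P(h)=\mathbb{E}_P\,\ell_h$. As in UBS, let $\mathrm{opt}_H(P)=\min_{h\in H}\mathrm{Err}_P(h)$. The samples $S$ and $T$ are drawn i.i.d. from $P$ and $D$ respectively.

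The growth function $\Pi_F(k)$ of a class $F$ is the largest number of distinct restrictions of its members to $k$ points. We make the customary assumption that the suprema and learners below are measurable.

For a classifier $g$, let $P_g$ be the distribution of $(x,g(x))$ with $x\sim D$. The events $h(x)\ne y$ and $h(x)\neq g(x)$ differ only when $g(x)\ne y$. Hence, for all $h$ and $h^*$,

$$\mathrm{Err}_P(h)-\mathrm{Err}_P(h^*)\le \mathrm{Err}_{P_g}(h)-\mathrm{Err}_{P_g}(h^*)+2\,\mathrm{Err}_P(g).\tag{1}$$

This is the observation behind Lemma 1 of UBS. The next lemma does the probabilistic work.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be i.i.d., and let $F$ be a class of functions with values in an interval of length $1$. Put $W(f)=\prod_{i=1}^n(1+\mathbb{E}f-f(Z_i))$. Then*

$$\mathbb{E}\sup_{f\in F}W(f)\le\Pi_F(2n).$$

*Proof.* Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Put $\Delta_i(f)=f(Z_i')-f(Z_i)\in[-1,1]$. The set $V=\{(\Delta_1(f),\dots,\Delta_n(f)):f\in F\}$ has at most $\Pi_F(2n)$ elements, and

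$$
\begin{aligned}
\mathbb{E}\sup_f W(f)&\le \mathbb{E}\sup_f\prod_i\bigl(1+\Delta_i(f)\bigr)\\
&=\mathbb{E}\sup_f\prod_i\bigl(1+\sigma_i\Delta_i(f)\bigr)\\
&\le \mathbb{E}\sum_{a\in V}\prod_i(1+\sigma_ia_i)\\
&=\mathbb{E}|V|.
\end{aligned}
$$

The first step holds because $W(f)$ is the expectation of $\prod_i(1+\Delta_i(f))$ over the copy. The second holds because swapping $Z_i$ with $Z_i'$ negates $\Delta_i$ and preserves the joint distribution. The third holds because the products are nonnegative. The last holds because each product has mean $1$ over the signs. □

Since $W\ge 0$, Markov's inequality gives, for every $w>0$,

$$\Pr\bigl[\exists f\in F:\ W(f)\ge w\bigr]\le \Pi_F(2n)/w.\tag{2}$$

**Lemma 2.** *Let $G$ be a class of classifiers, let $0<\eta\le1/2$, and draw $n$ examples i.i.d. from a distribution $Q$.*

*(a) The probability that some $h\in G$ with $\mathrm{Err}_Q(h)>\eta$ makes no sample errors is at most $\Pi_G(2n)(1+\eta)^{-n}$.*

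*(b) Fix $h^*\in G$. The probability that some $h\in G$ with $\mathrm{Err}_Q(h)>\mathrm{Err}_Q(h^*)+\eta$ makes no more sample errors than $h^*$ is at most $\Pi_G(2n)(1+\eta^2)^{-n/2}$.*

*Proof.* We apply (2) to two classes indexed by $h\in G$. In both, the restriction of $h$ determines that of $f$, so $\Pi_F\le\Pi_G$.

(a) Take $f=\ell_h$. For $h$ as described, every factor of $W(f)$ exceeds $1+\eta$.

(b) Take $f=\eta(\ell_h-\ell_{h^*})$, which has values in $[-1/2,1/2]$. For $h$ as described, $\mathbb{E}f>\eta^2$. So a factor of $W(f)$ is at least

- $1+\eta^2-\eta$ at an example where only $h$ errs,
- $1+\eta^2+\eta$ at an example where only $h^*$ errs,
- $1+\eta^2$ at any other example.

Since $h$ makes no more errors than $h^*$, each factor of the first kind can be paired with its own factor of the second kind. The product of a pair is at least $(1+\eta^2)^2-\eta^2\ge1+\eta^2$. Every unpaired factor is also at least $1+\eta^2$. Hence $W(f)\ge(1+\eta^2)^{n/2}$. □

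We state the classical counting lemma with a free parameter, so that sample sizes can be read off directly.

**Lemma 3.** *If $\mathrm{VCdim}(G)=v<\infty$, then $\Pi_G(k)\le s^{-v}e^{sk}$ for every $s\in(0,1]$.*

*Proof.* We show by induction that a nonempty $V\subseteq\{0,1\}^k$ shatters at least $|V|$ sets of coordinates. A single vector shatters the empty set. If $|V|\ge2$, split $V$ into two parts according to a coordinate $i$ on which it is not constant. Neither part shatters a set containing $i$. The whole of $V$ shatters every set shattered by either part, and also $J\cup\{i\}$ for every $J$ shattered by both. This completes the induction.

A restriction of $G$ shatters only sets of size at most $v$. Therefore $\Pi_G(k)\le\sum_{j\le v}\binom kj\le s^{-v}(1+s)^k\le s^{-v}e^{sk}$. □

### 3.1. SSL with an approximation class

**Theorem 4.** *Let $H$ and $H'$ have finite VC dimensions $v$ and $v'$, let $\epsilon,\delta\in(0,1)$, and let $P$ satisfy $\mathrm{opt}_{H'}(P)=0$. Suppose that*

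$$|S|\ge\frac6\epsilon\Bigl(v'\ln\frac{36}\epsilon+\ln\frac2\delta\Bigr),\qquad |T|\ge\frac{25}{\epsilon^2}\Bigl(2v\ln\frac{36}\epsilon+\ln\frac2\delta\Bigr).$$

*Then, with probability at least $1-\delta$,*

$$\mathrm{Err}_P\bigl(A_{(H,H')}(S,T)\bigr)\le\mathrm{opt}_H(P)+\epsilon.$$

*Proof.* Write $m=|S|$ and $n=|T|$, and let $h^*\in H$ attain $\mathrm{opt}_H(P)$. We use Lemma 2 with $\eta=\epsilon/3$, together with $\ln(1+u)\ge u/(1+u)\ge 3u/4$ for $0\le u\le1/3$.

Almost surely some member of $H'$ makes no errors on $S$, and then the first-phase output $g$ makes none. By Lemma 2(a), and Lemma 3 with $s=\epsilon/36$, the probability that $\mathrm{Err}_P(g)>\epsilon/3$ is at most

$$\Bigl(\frac{36}\epsilon\Bigr)^{v'}e^{m\epsilon/18-m\epsilon/4}\le\Bigl(\frac{36}\epsilon\Bigr)^{v'}e^{-m\epsilon/6}\le\frac\delta2 .$$

Given $g$, the sample $T$ labeled by $g$ is i.i.d. from $P_g$, and the output $\hat h$ makes no more errors on it than $h^*$. By Lemma 2(b), and Lemma 3 with $s=(\epsilon/36)^2$, the probability that $\mathrm{Err}_{P_g}(\hat h)>\mathrm{Err}_{P_g}(h^*)+\epsilon/3$ is at most

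$$\Bigl(\frac{36}\epsilon\Bigr)^{2v}e^{n\epsilon^2/648-n\epsilon^2/24}\le\Bigl(\frac{36}\epsilon\Bigr)^{2v}e^{-n\epsilon^2/25}\le\frac\delta2 .$$

Outside these two events, (1) gives $\mathrm{Err}_P(\hat h)\le\mathrm{Err}_P(h^*)+\epsilon$. □

Theorem 2 of UBS is the same statement with $12$, $576$ and $4/\delta$ in place of $6$, $25$ and $2/\delta$, so it follows.

**Remark 5.** *The minima need not be attained. For every $h'\in H'$, the probability that no member of $H'$ fits $S$ is at most $m\,\mathrm{Err}_P(h')$, so it is zero if the infimum of these errors is zero. The rest of the proof works for each fixed $h^*\in H$, and one lets $\mathrm{Err}_P(h^*)$ decrease to its infimum.*

To show that the unlabeled sample saves labels, UBS pair their theorem with a lower bound for affine half-spaces. This too has a direct proof.

**Theorem 6.** *Let $0<\epsilon<2/3$, $0<\delta\le1/4$ and $\alpha=(1.5\epsilon)^2$. Consider a possibly randomized learner that sees only $m$ labeled examples and outputs a half-space in $\mathbb{R}^d$. Suppose that, for every distribution realizable by a union of two half-spaces, its error is within $\epsilon$ of that of the best half-space with probability at least $1-\delta$. Then*

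$$m\ge\frac{1-\alpha}{2\alpha}\ln\frac1{4\delta}\ge\frac{1-\alpha}{2\alpha}\ln\frac1{8\delta(1-2\delta)}.$$

*Proof.* Call a half-space *good* for a distribution if its error is within $\epsilon$ of the best. We construct admissible $P_1$ and $P_2$ that have no good half-space in common and satisfy

$$\rho:=\sum_z\sqrt{P_1(z)P_2(z)}\ge1-\alpha.$$

If $\epsilon<1/2$, put $\gamma=\min(1/2,\,1.05\epsilon)>\epsilon$, $a=(1-2\gamma)/3$ and $b=a+\gamma$. Label three collinear points $1,0,1$ in order. Give them weights $(a,b,b)$ under $P_1$ and $(b,b,a)$ under $P_2$. Every half-space errs on one of the points, and the best error is $a$. A good half-space must be right on both points of weight $b$, so none is good for both distributions. Moreover,

$$1-\rho=(\sqrt b-\sqrt a)^2\le\frac{\gamma^2}{a+b}\le2\gamma^2\le\alpha.$$

If $\epsilon\ge1/2$, then $\epsilon<\alpha<1$. Put weight $1-\alpha$ on a point labeled $0$. Put weight $\alpha$ on a second point, labeled $1$ under $P_1$ and $0$ under $P_2$. A good half-space must be right on the second point, and $\rho=1-\alpha$.

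Let $\psi(S)$ be the probability that the output on $S$ is good for $P_1$, and let $\mathbb{E}_j$ denote expectation over $S\sim P_j^m$. Then $\mathbb{E}_1(1-\psi)\le\delta$ and $\mathbb{E}_2\psi\le\delta$. Writing $1=\psi+(1-\psi)$ and applying Cauchy–Schwarz to each part,

$$\rho^m=\sum_S\sqrt{P_1^m(S)P_2^m(S)}\le\sqrt{\mathbb{E}_1\psi\;\mathbb{E}_2\psi}+\sqrt{\mathbb{E}_1(1-\psi)\,\mathbb{E}_2(1-\psi)}\le2\sqrt\delta .$$

Thus $\ln\frac1{4\delta}\le2m\ln\frac1{1-\alpha}\le\frac{2m\alpha}{1-\alpha}$. Finally, $4\delta\le8\delta(1-2\delta)$ because $\delta\le1/4$. □

The last expression in Theorem 6 is the bound of UBS, Theorem 4. The restriction on $\delta$ is implicit there, since the expression diverges as $\delta\to1/2$. For $\delta\le1/4$ and $\epsilon\ge2/3$ the expression is nonpositive. Theorems 4 and 6 together give the separation.

**Corollary 7.** *Let $H$ be the class of half-spaces in $\mathbb{R}^d$, and let $H'$ be a class of finite VC dimension containing all unions of two half-spaces. Fix $\delta<1/4$. Over the distributions realizable by $H'$, as $\epsilon\to0$, the algorithm $A_{(H,H')}$ needs $O(\log(1/\epsilon)/\epsilon)$ labels, while every fully supervised $H$-proper learner needs $\Omega(1/\epsilon^2)$.*

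### 3.2. SSL with nearest neighbors

For completeness, we derive the two remaining theorems of UBS with their stated sample sizes. Let $X=[0,1]^d$, and let the labels be given by a function $l:X\to\{0,1\}$. Define

$$\beta(\lambda)=D\{x:\ \exists y\in X,\ l(y)\ne l(x),\ \|x-y\|<\lambda\}.$$

Probabilistic Lipschitzness with a function $\phi$, as defined by UBS, implies $\beta(\lambda)\le\phi(\lambda)$ for all $\lambda>0$. Let $m_H(\epsilon,\delta)$ be the sample complexity of the agnostic learner used in the second phase.

**Theorem 8.** *Let $\epsilon,\delta\in(0,1)$ and $0<\lambda\le\sqrt d$, with $\beta(\lambda)<\epsilon/3$. Suppose that*

$$|S|\ge\frac{8(\sqrt d/\lambda)^d}{e\,\delta\,(\epsilon/3-\beta(\lambda))},\qquad |T|= m_H(\epsilon/3,\delta/2).$$

*Then $\mathrm{Err}_P(A_{NN}(S,T))\le\mathrm{opt}_H(P)+\epsilon$ with probability at least $1-\delta$.*

*Proof.* Put $r=\sqrt d/\lambda\ge1$. We first show that a subset of $X$ whose pairwise distances are at least $\lambda$ has at most $4r^d$ points. Rounding $r$ up in a uniform grid could cost a factor exponential in $d$, so we use an uneven grid and the averaging idea of Plotkin (1960).

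Let $k=\lfloor r\rfloor$, $u=r/k\in[1,2)$ and $j=\lceil d\log_2u\rceil\le d$. Cut $j$ of the axes into $2k$ equal parts and the others into $k$. This produces $2^jk^d\le2r^d$ boxes. Since $j/d\ge\log_2u\ge u-1$, the squared diameter of a box is

$$\lambda^2u^2\Bigl(1-\frac{3j}{4d}\Bigr)\le\lambda^2\,\frac{u^2(7-3u)}4\le\frac{343}{243}\lambda^2<\frac32\lambda^2,$$

where the cubic is maximized at $u=14/9$. For three numbers in an interval of length $t$, the squared pairwise differences sum to at most $2t^2$. So for three points in one box, the squared pairwise distances sum to less than $3\lambda^2$. Each box therefore holds at most two points of the subset, which proves the claim.

Now let $q(x)$ be the $D$-mass of the open ball of radius $\lambda$ about $x$. In an infinite i.i.d. sequence from $D$, at most $4r^d$ points are at distance at least $\lambda$ from all their predecessors. Taking expectations, as in the proof of the Caro–Wei bound (see Alon & Spencer, 1992),

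$$\mathbb{E}\,\frac1q=\sum_{i\ge0}\mathbb{E}(1-q)^i\le4r^d.$$

Let $m=|S|$, and let $M$ be the mass of the points at distance at least $\lambda$ from all of $S$. Since $(1-q)^m\le e^{-mq}\le1/(emq)$, we have $\mathbb{E}M=\mathbb{E}(1-q)^m\le4r^d/(em)$.

The nearest neighbor rule $g$ has error at most $\beta(\lambda)+M$. By Markov's inequality, this exceeds $\epsilon/3$ with probability at most $\delta/2$. Given $g$, the second phase has excess error above $\epsilon/3$ under $P_g$ with probability at most $\delta/2$. Now apply (1). □

**Separated clusters.** Theorem 7 of UBS assumes that differently labeled points are at distance at least $\lambda$, so $\beta(\lambda)=0$. Our bound then equals theirs, $4(\sqrt d/\lambda)^d\cdot6/(\epsilon\delta e)$. If $\lambda>\sqrt d$, the labeling is constant and one example suffices.

**Smoothly clustered data.** Theorem 8 of UBS takes $\phi(\lambda)=e^{-1/\lambda}$ and uses

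$$m_0=\frac{d^{5d/2}}{\epsilon\delta}\Bigl(3\ln\bigl(3d^{3/2}(\epsilon\delta)^{-1/d}\bigr)\Bigr)^d$$

labels. Put $L=\ln(6/\epsilon)$ and $\lambda=1/L$, so that $\beta(\lambda)\le\epsilon/6$. Our bound is then at most $18(\sqrt d\,L)^d/(\epsilon\delta)$. For $d\ge2$ we have $d\ln(3d^{3/2}(\epsilon\delta)^{-1/d})\ge\ln(3^d/\epsilon)\ge L$, and hence

$$m_0\ge\frac{(3d)^d(\sqrt d\,L)^d}{\epsilon\delta}\ge\frac{36(\sqrt d\,L)^d}{\epsilon\delta}.$$

This proves their theorem for $d\ge2$, using its hypothesis only at the scale $\lambda=1/L$.

The restriction to one scale matters. If $l$ is not constant, then $\beta(\lambda)=1>e^{-1/\lambda}$ for $\lambda>\sqrt d$. Imposing the hypothesis at every scale, as UBS formally do, therefore forces $l$ to be constant, and then one labeled example suffices. This also settles the remaining case $d=1$ of their statement.

## References

Alon, N. and Spencer, J. *The Probabilistic Method*. Wiley, 1992.

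Anthony, M. and Bartlett, P. L. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

Anthony, M. and Shawe-Taylor, J. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 1993.

Berend, D. and Kontorovich, A. The missing mass problem. *Statistics & Probability Letters*, 82, 2012.

Bucila, C., Caruana, R., and Niculescu-Mizil, A. Model compression. In *KDD*, 2006.

Catoni, O. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

Csikós, M. and Mustafa, N. H. Optimal approximations made easy. arXiv:2008.08970, 2020.

Grünwald, P., Steinke, T., and Zakynthinou, L. PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that handle general VC classes. arXiv:2106.09683, 2021.

Hellström, F. and Durisi, G. Fast-rate loss bounds via conditional information measures with applications to neural networks. arXiv:2010.11552, 2020.

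Jang, K., Jun, K.-S., Kuzborskij, I., and Orabona, F. Tighter PAC-Bayes bounds through coin-betting. In *COLT*, 2023.

Liang, P., Daumé III, H., and Klein, D. Structure compilation: trading structure for features. In *ICML*, 2008.

Pajor, A. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

Plotkin, M. Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 6, 1960.

Portier, F. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

Sauer, N. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

Shelah, S. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41, 1972.

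Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. In *COLT*, 2020.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Urner, R., Ben-David, S., and Shalev-Shwartz, S. Access to unlabeled data can speed up prediction time. In *ICML*, pp. 641–648, 2011.

Vapnik, V. N. and Chervonenkis, A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.

Waudby-Smith, I. and Ramdas, A. Estimating means of bounded random variables by betting. arXiv:2010.09686, 2020.

Zhivotovskiy, N. and Hanneke, S. Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922, 2016.
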